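# A Ky Fan Description of Multiplicative Noise in $l_p$ for Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In fully perturbed low-rank matrix recovery, an error $\Phi$ in the measurement operator produces the multiplicative noise $\Phi(X)$. We ask how the size of this noise in $l_p$, $0<p<1$, can depend on the singular values of a real matrix $X$. Up to a factor depending only on $p$, the possible worst-case dependences are exactly the suprema of weighted $l_p$-sums of Ky Fan norms. We also find the best constant comparing the rank-$k$ and rank-$r$ restricted norms of $\Phi$, exactly for $r=1$ and asymptotically for $r\to\infty$, $k\ge 2r$. This gives the best constant $K_p$ in the real case of an inequality of Kalton, and $K_p\to2e^{\gamma}$ as $p\to0$. Finally, the smallest perturbation that destroys the null space property, measured on rank-one matrices, lies between $1/K_p$ and $1$ times a cone-restricted singular value. The factor $1/K_p$ is asymptotically exact at large rank for operators that are well conditioned on the cone.

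**Keywords:** Low-Rank Matrix Recovery, Multiplicative Noise, Ky Fan Norm, Gaussian Quadratic Form, Null Space Property

## 1. Introduction

Low-rank matrix recovery arises in system identification, tomography and imaging [1]. An unknown $X\in\mathbb R^{m_1\times m_2}$ of exactly or approximately low rank is observed through

$$\hat b=\mathcal A(X)+y,\tag{1}$$

where $\mathcal A:\mathbb R^{m_1\times m_2}\to\mathbb R^M$ is linear and $y$ is additive noise. In the fully perturbed model only $\hat{\mathcal A}=\mathcal A+\Phi$ is known. For $0<q\le1$, Schatten $q$-minimization then reads

$$\min_Z\ \sum_i\sigma_i(Z)^q\quad\text{s.t.}\quad\|\hat{\mathcal A}(Z)-\hat b\|\le\hat\epsilon.\tag{2}$$

The tolerance $\hat\epsilon$ must cover both $y$ and $\Phi(X)$. Herman and Strohmer [2] analyzed this model for sparse vectors, and Huang et al. [3] for matrices. Sun, Wang and Zhu [4] combined it with the restricted $p$-isometry property of [5] [6], which led them to measure $\Phi$ in $l_p$. Throughout, $0<p<1$ and $n=\min(m_1,m_2)$.

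**Definition 1.1** (restricted norms [4]). For $1\le r\le n$,

$$\|\Phi\|_p^{(r)}=\max\{\|\Phi(X)\|_p:\ \operatorname{rank}X\le r,\ \|X\|_F\le1\}.\tag{3}$$

The noise level in [4] involves $\|\Phi\|_p^{(r)}$, the unrestricted norm $\|\Phi\|_p^{(n)}$, and the Schatten $p$-quasi-norm of the tail of $X$. The usual method [4] [6] [7] cuts a matrix into blocks and applies the $p$-triangle inequality. It gives

$$\|\Phi\|_p^{(k)}\le\lceil k/r\rceil^{1/p-1/2}\,\|\Phi\|_p^{(r)}.\tag{4}$$

For sparse vectors, the identity map shows that this exponent is optimal. Matrices behave differently. Kalton [8] (see also [9]) showed that operators from the Schatten class $S_p$ into $L_p$ factor through the trace class. In our notation,

$$\|\Phi(X)\|_p\le C(p)\,\|\Phi\|_p^{(1)}\|X\|_*.\tag{5}$$

This suggests asking which dependences on the singular values can occur at all.

**Definition 1.2** (noise profile). For $x_1\ge\dots\ge x_n\ge0$ and a nonempty bounded set $\mathcal P$ of perturbations,

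$$N_\Phi(x)=\max\{\|\Phi(X)\|_p:\ \sigma_i(X)\le x_i\text{ for all }i\},\qquad N_{\mathcal P}=\sup_{\Phi\in\mathcal P}N_\Phi.\tag{6}$$

We characterize these functions up to a factor depending only on $p$, and we find the best constant in (5). To our knowledge, neither was known. The same constant governs the distance from $\mathcal A$ to the operators that fail the null space property. For normed target spaces, such distances are cone-restricted singular values, as in the theory of Renegar's condition number [10]. For $p<1$ a correction factor appears.

The sharp constants come from an extremal problem for indefinite Gaussian quadratic forms. For semidefinite forms, the constant $2e^\gamma$ appears in Barvinok's work [11]. Differentiating in the weights of a gamma sum is a method used by Székely and Bakirov [12]. We combine it with Kwaśnicki's theorem on bell-shaped densities [13].

## 2. Symbols and Main Results

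Let $\mathcal D$ be the set of nonincreasing nonnegative vectors in $\mathbb R^n$. Put $S_k(x)=x_1+\dots+x_k$, so that $S_k(\sigma(X))$ is the $k$-th Ky Fan norm. We write $x\prec_w y$ if $S_k(x)\le S_k(y)$ for all $k$. The symbols $c_p,C_p$ denote positive constants that depend only on $p$ and may change between occurrences.

For a nonconstant random variable $\xi$ of finite variance, define

$$K_p(\xi)=\Big(\min_{\tau\in\mathbb R}\|1+\tau(\xi-\mathbb E\xi)\|_{L_p}\Big)^{-1}.\tag{7}$$

A second-order expansion at $\tau=0$ shows that $K_p(\xi)>1$. Let $g$ be a standard Gaussian variable, and let $\theta$ be uniform on the unit sphere of $\mathbb R^k$. We write

$$K_p=K_p(g^2),\qquad K_{p,k}=K_p(\theta_1^2),$$

and $\gamma$ denotes Euler's constant.

**Theorem 2.1:** Let $\mathcal P$ be a nonempty bounded set of linear maps $\mathbb R^{m_1\times m_2}\to\mathbb R^M$.

1) If $x,y\in\mathcal D$ and $x\prec_w y$, then $N_{\mathcal P}(x)\le80\,N_{\mathcal P}(y)$.

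2) There is a bounded set $\mathcal W\subset[0,\infty)^n$ such that, for all $x\in\mathcal D$,

$$N_{\mathcal P}(x)^p\le\sup_{w\in\mathcal W}\sum_{k=1}^nw_kS_k(x)^p\le C_p\,N_{\mathcal P}(x)^p.\tag{8}$$

3) Conversely, for every nonempty bounded $\mathcal W\subset[0,\infty)^n$, the middle term of (8) equals $N_{\mathcal P}^p$ for some bounded set $\mathcal P$ of maps into $\mathbb R^n$.

Next, let $\Lambda_p(k,r)$ be the least constant such that

$$\|\Phi\|_p^{(k)}\le\Lambda_p(k,r)\sqrt{k/r}\;\|\Phi\|_p^{(r)}$$

for all $m_1,m_2\ge k$, all $M$ and all $\Phi$.

**Theorem 2.2:** 1) For $2\le k\le n$ and $\operatorname{rank}X\le k$,

$$\|\Phi(X)\|_p\le K_{p,k}\|\Phi\|_p^{(1)}\|X\|_*.\tag{9}$$

No smaller constant works for all $M$, and $\Lambda_p(k,1)=K_{p,k}$. The best dimension-free constant in (5) is $K_p$. It satisfies $K_p\le2e^\gamma=3.562\ldots$, and $K_p\to2e^\gamma$ as $p\to0$.

2) For every $1\le r\le n$ and every $X$,

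$$\|\Phi(X)\|_p\le K_p(\chi_r^2)\,\|\Phi\|_p^{(r)}\left(\frac{\|X\|_*^2+(r+1)\|X\|_F^2}{r}\right)^{1/2},\tag{10}$$

and $K_p(\chi_r^2)\le K_p$.

3) For $k\ge2r$ we have $\Lambda_p(k,r)\ge K_p(g)$. Moreover, $\Lambda_p(k,r)\to K_p(g)$ as $r\to\infty$, uniformly in $k\ge2r$.

In particular, for $X=U\Sigma V^T\neq0$, the largest noise $\|\Phi(X)\|_p$ compatible with $\|\Phi\|_p^{(r)}\le1$ is between $1$ and $6.2$ times

$$\max\{\|X\|_F,\ \|X\|_*/\sqrt r\}.$$

The upper bound follows from (10). The lower bound comes from the single functionals given by $X/\|X\|_F$ and $UV^T/\sqrt r$. Thus neither the Schatten $p$-tail nor the unrestricted norm is needed to bound the noise.

Finally, fix $0<q\le1$ and $1\le r\le n$, and put

$$\mathcal C=\Big\{Z\ne0:\ \sum_{i>r}\sigma_i(Z)^q\le\sum_{i\le r}\sigma_i(Z)^q\Big\}.$$

Noiseless Schatten $q$-minimization uniquely recovers all matrices of rank at most $r$ if and only if the kernel of the operator misses $\mathcal C$ [14] [15]. Define

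$$d(\mathcal A)=\inf\{\|\Phi\|_p^{(1)}:\ \ker(\mathcal A+\Phi)\cap\mathcal C\neq\emptyset\},\qquad s(\mathcal A)=\min_{Z\in\mathcal C}\frac{\|\mathcal A(Z)\|_p}{\|Z\|_*}.$$

**Theorem 2.3:** 1) Every $\mathcal A$ satisfies $s(\mathcal A)/K_p\le d(\mathcal A)\le s(\mathcal A)$.

2) Given $L\ge1$ and $\varepsilon>0$, there is $r_0=r_0(p,L,\varepsilon)$ with the following property. Suppose that $r\ge r_0$ and that, for some $a>0$ and all $Z\in\mathcal C$,

$$a\|Z\|_F\le M^{-1/p}\|\mathcal A(Z)\|_p\le M^{-1/2}\|\mathcal A(Z)\|_2\le La\|Z\|_F.\tag{11}$$

Then $d(\mathcal A)\le(1+\varepsilon)\,s(\mathcal A)/K_p$.

Gaussian operators with $M\ge Cr(m_1+m_2)$ satisfy (11) with high probability, with $L=L(p)$. Indeed, $\|Z\|_*\le2\sqrt r\|Z\|_F$ on $\mathcal C$. The matrix deviation inequality [16, Chapter 11] therefore controls $\|\mathcal A(Z)\|_1$ and $\|\mathcal A(Z)\|_2$ on $\mathcal C$, and Hölder's inequality gives the lower bound in $l_p$.

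## 3. Proof of Key Results

We need seven lemmas. The first four give the sharp inequality for quadratic forms.

**Lemma 3.1:** Let $\rho$ be the density of the sum of a nondegenerate Gaussian variable and finitely many real multiples of gamma variables, all independent. Then $\rho''$ and $\rho'''$ have no common zero.

**Proof of Lemma 3.1.** We use [13, Corollary 1.2]: if a smooth infinitely divisible density has Lévy density $\nu$, with $x\nu(x)$ and $x\nu(-x)$ completely monotone on $(0,\infty)$, then its $j$-th derivative changes sign exactly $j$ times. Here $x\nu(\pm x)$ are positive combinations of decaying exponentials, so the result applies.

Lower the Gaussian variance by a small $s\ge0$, and let $w_s$ be the second derivative of the resulting density. Each $w_s$ changes sign exactly twice. The function $w_s(x)$ is analytic in $(s,x)$ and satisfies $\partial_sw=-\frac12\partial_x^2w$.

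Suppose that $w_0$ has a zero of order $m\ge2$ at $x_0$. Taylor expansion gives

$$s^{-m/2}w_s(x_0+\sqrt s\,y)\longrightarrow\frac{w_0^{(m)}(x_0)}{m!}\,He_m(y)\qquad(s\downarrow0).$$

The Hermite polynomial $He_m$ has $m$ simple real zeros. So, for small $s$, the function $w_s$ changes sign at least $m$ times near $x_0$. The other sign changes of $w_0$ persist. There are two of them if $m$ is even and one if $m$ is odd. Hence $w_s$ changes sign at least four times, a contradiction. ∎

**Lemma 3.2:** If $(U_j,V_j)\to(1,V)$ in distribution and $\mathbb P(V=0)=0$, then

$$\liminf_j\ \inf_\tau\mathbb E|U_j+\tau V_j|^p\ge\inf_\tau\mathbb E|1+\tau V|^p.$$

**Proof of Lemma 3.2.** Take almost minimizing $\tau_j$, and pass to a subsequence that realizes the lower limit and converges in $[-\infty,\infty]$. If the limit is finite, apply Fatou's lemma. Otherwise $U_j/\tau_j+V_j\to V$ in distribution, and the expectations tend to infinity. ∎

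**Lemma 3.3:** Let $k\ge2$, and let $\xi_1,\dots,\xi_k$ be independent, identically distributed gamma variables of mean one. For all $\lambda\in\mathbb R^k$,

$$\Big|\sum\lambda_j\Big|\le K_p(\xi_1)\Big\|\sum\lambda_j\xi_j\Big\|_{L_p},\qquad\Big|\sum\lambda_j\Big|\le K_{p,k}\Big\|k\sum\lambda_j\theta_j^2\Big\|_{L_p}.\tag{12}$$

In particular, $|\mathbb EQ|\le K_p\|Q\|_{L_p}$ for every real quadratic form $Q$ in independent standard Gaussian variables.

**Proof of Lemma 3.3.** We claim that $F(\lambda)=\mathbb E|\sum\lambda_j\xi_j|^p$ has a minimizer on the hyperplane $\sum\lambda_j=1$ with at least $k-1$ equal coordinates.

*Smoothing.* To prove the claim, we may rescale the $\xi_j$ so that $\sum\lambda_j\xi_j$ has characteristic function $\chi_\lambda(t)=\prod_j(1-i\lambda_jt)^{-\alpha}$. Choose $b_p>0$ so that $|x|^p=b_p\int_{\mathbb R}(1-\cos xt)|t|^{-1-p}dt$, and put

$$\omega_\epsilon(t)=b_p(t^2+\epsilon^2)^{-(1+p)/2}e^{-\epsilon t^2},\qquad F_\epsilon(\lambda)=\int_{\mathbb R}(1-\chi_\lambda)\,\omega_\epsilon\,dt.$$

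Each $F_\epsilon$ is real and smooth, and $F_\epsilon\uparrow F$ as $\epsilon\downarrow0$. As $|\lambda|\to\infty$, $F_\epsilon(\lambda)$ tends to $\int\omega_\epsilon$.

Fix $\epsilon_0$ with $\int\omega_{\epsilon_0}>F(e_1)$. For $\epsilon\le\epsilon_0$, the function $F_\epsilon$ has a minimizer $\lambda=\lambda^\epsilon$ on the hyperplane, lying in the compact set $\{F_{\epsilon_0}\le F(e_1)\}$.

*First-order condition.* Define the real function

$$\psi(\mu)=\int\frac{it}{1-i\mu t}\,\chi_\lambda\omega_\epsilon\,dt.$$

Since $\partial_jF_\epsilon=-\alpha\psi(\lambda_j)$, all the values $\psi(\lambda_j)$ coincide. Suppose that $a\ne b$ occur among the coordinates of $\lambda$. For $\mu\in\mathbb R$, let

$$\rho_\mu(x)=\int\frac{e^{-ixt}\,\chi_\lambda(t)\,\omega_\epsilon(t)}{(1-iat)(1-ibt)(1-i\mu t)}\,dt.$$

The function $\omega_\epsilon$ is proportional to the characteristic function of $(\eta-\eta')/\epsilon+\sqrt{2\epsilon}\,g$, with independent summands and $\eta,\eta'$ gamma of shape $(1+p)/2$. Thus $\rho_\mu$ is a positive multiple of a density covered by Lemma 3.1.

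Taking divided differences under the integral gives

$$0=\psi[a,b]=\rho_\mu''(0)+\mu\rho_\mu'''(0),\qquad\psi[a,b,\mu]=-\rho_\mu'''(0).$$

By Lemma 3.1, the continuous function $\mu\mapsto\psi[a,b,\mu]$ never vanishes. Newton's formula reads

$$\psi(\mu)-\psi(a)=(\mu-a)(\mu-b)\,\psi[a,b,\mu].$$

Hence every coordinate equals $a$ or $b$. Moreover, $\psi'(a)$ and $\psi'(b)$ are nonzero and have opposite signs. Say $\psi'(a)>0$.

*Second-order condition.* If two coordinates equal $a$, replace them by $a+s$ and $a-s$. This multiplies $\chi_\lambda$ by $(1+s^2t^2/(1-iat)^2)^{-\alpha}$, and so changes $F_\epsilon$ by $-\alpha\psi'(a)s^2+o(s^2)$. That contradicts minimality. So $a$ occurs only once.

*Removing the smoothing.* Let $\lambda^*$ be a limit point of $\lambda^\epsilon$ as $\epsilon\to0$. It has at least $k-1$ equal coordinates. For $\epsilon\le\epsilon'$ we have $F_{\epsilon'}(\lambda^\epsilon)\le F_\epsilon(\lambda^\epsilon)\le\inf F$. Letting $\epsilon\to0$ and then $\epsilon'\to0$ proves the claim.

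Return to mean one, and put $\bar\xi=k^{-1}\sum\xi_j$. The claim says that

$$\Big\|\sum\lambda_j\xi_j\Big\|_{L_p}\ge\Big|\sum\lambda_j\Big|\ \inf_\tau\|\bar\xi+\tau(\xi_1-\bar\xi)\|_{L_p}.$$

Pad $\lambda$ with zeros, let $k\to\infty$, and apply Lemma 3.2. This gives the first inequality in (12).

For the second, keep $k$ fixed and take $\xi_j=g_j^2=\bar\xi\cdot k\theta_j^2$. Since $\bar\xi$ is independent of $\theta$, the factor $\|\bar\xi\|_{L_p}$ cancels. The statement about $Q$ follows by diagonalization. ∎

**Lemma 3.4:** $K_p\le2e^\gamma$, and $K_p\to2e^\gamma$ as $p\to0$.

**Proof of Lemma 3.4.** Recall that $\mathbb E\log g^2=-\log(2e^\gamma)$. Taking $\tau=1$ gives $K_p\ge\|g^2\|_{L_p}^{-1}$, and the right side tends to $2e^\gamma$. By Jensen's inequality, it remains to show that

$$\mathbb E\log|1+\tau(g^2-1)|\ge\mathbb E\log g^2\quad\text{for all }\tau.$$

For $0\le\tau\le1$ this follows from concavity of the logarithm.

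For other $\tau$, put $\ell(x)=\mathbb E\log|x+g|$. Then $\ell'(x)=\int_0^\infty\sin(xt)e^{-t^2/2}dt$, so $\ell''+x\ell'=1$. The function $h(x)=x/(1+x^2)$ satisfies $h'+xh\le1$ and $h(0)=\ell'(0)$. Hence $\ell'\ge h$ on $[0,\infty)$, and for $c\ge0$,

$$\mathbb E\log|g^2-c|=2\ell(\sqrt c)\ge\mathbb E\log g^2+\log(1+c).$$

Apply this with $c=1-1/\tau>0$, noting that $1+\tau(g^2-1)=\tau(g^2-c)$ and $|\tau|(1+c)\ge1$. ∎

The next lemma controls the extremal perturbations on all rank-one matrices, including nonsymmetric ones.

**Lemma 3.5:** Let $\zeta$ be a rotation-invariant random vector in $\mathbb R^k$, $k\ge2$, with finite second moment. Put $\varphi(Y)=(1-\tau)\operatorname{tr}Y+\tau\zeta^TY\zeta$. If $\operatorname{rank}Y\le1$ and $\|Y\|_F\le1$, then

$$\mathbb E|\varphi(Y)|^p\le\mathbb E|1+\tau(\zeta_1^2-1)|^p.$$

**Proof of Lemma 3.5.** We may take $Y=uv^T$ with unit vectors $u,v$. Put $c=\langle u,v\rangle$. Polar coordinates in a plane containing $u$ and $v$ give

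$$\langle\zeta,u\rangle\langle\zeta,v\rangle=R(\cos\phi+c).$$

Here $\phi$ is uniform, $R\ge0$ is independent of $\phi$, and the law of $R$ does not depend on $u,v$. Thus

$$\varphi(Y)=\tau R\cos\phi+c\,(1-\tau+\tau R).$$

It suffices to show that the even function $h(x)=\mathbb E|\cos\phi+x|^p$ is nondecreasing on $[0,\infty)$. Conditioning on $R$ then shows that $c=1$ is the worst case.

For $x\ge1$ the monotonicity is clear. For $0\le x\le1$, the polar formula for a Gaussian vector shows that $h(x)$ is a fixed positive multiple of $\mathbb E|g|^p|g'|^p$, where $g,g'$ have correlation $x$. Expanding $|g|^p$ in Hermite polynomials writes this as $\sum_ja_j^2x^{2j}$, which is nondecreasing. ∎

The following lemma uses Meckes's method for eigenfunctions of the Laplacian [17].

**Lemma 3.6:** Let $P$ be a uniformly random orthogonal projection of rank $r$ in $\mathbb R^k$, where $k\ge2r$. Let $B$ be symmetric and traceless, normalized so that $f=\operatorname{tr}(BP)$ has $\mathbb Ef^2=1$. Then

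$$|\mathbb Ee^{itf}-e^{-t^2/2}|\le16/\sqrt r\quad\text{for all }t.$$

**Proof of Lemma 3.6.** Write $P=OP_0O^T$ with $O$ Haar distributed on $SO(k)$. Use the metric in which the matrices $J_{ab}=e_ae_b^T-e_be_a^T$, $a<b$, are orthonormal. Its Laplacian has spectral gap $k-1$. Direct calculation gives

$$\sum_{a<b}[J_{ab},[J_{ab},P]]=-2kP+2rI.$$

Hence $\Delta f=-2kf$. Also, $H:=|\nabla f|=\sqrt2\,\|[P,B]\|_F$, and $\mathbb EH^2=2k$.

The representation on traceless symmetric matrices is irreducible, so

$$1=\mathbb Ef^2=\frac{2r(1-r/k)}{(k-1)(k+2)}\|B\|_F^2,\qquad\text{whence}\quad\|B\|_F^2\le\frac{2k^2}r.$$

Since $\|[J,P]\|_F\le\|J\|_F$, the function $H$ is $4\|B\|_F$-Lipschitz. The Poincaré inequality gives $\operatorname{Var}H\le64k/r$. With an independent copy $H'$,

$$\mathbb E|H^2-2k|\le\|H-H'\|_{L_2}\|H+H'\|_{L_2}\le32k/\sqrt r.$$

For $\phi(t)=\mathbb Ee^{itf}$, integration by parts gives $\phi'(t)=-t\,\mathbb E[H^2e^{itf}]/(2k)$. Therefore $|\phi'(t)+t\phi(t)|\le16|t|/\sqrt r$. Multiply by $e^{t^2/2}$ and integrate. ∎

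The last lemma supplies the weights for Theorem 2.1.

**Lemma 3.7:** For a linear map $T:\mathbb R^J\to\mathbb R^M$ and $s\in[0,\infty)^J$, put $n_T(s)=\max\{\|Tz\|_p:|z_j|\le s_j\text{ for all }j\}$. There are $w_j\ge0$ such that

$$\sum_jw_j\ge n_T(1,\dots,1)^p,\qquad\sum_jw_js_j^p\le C_p\,n_T(s)^p\quad\text{for all }s.$$

**Proof of Lemma 3.7.** Assume $n_T(1,\dots,1)=1$. We first recall Maurey's factorization [18]. There are probability vectors $\mu>0$ and $\pi$, and a number $\kappa\le C_p$, such that $(Bz)_i=\mu_i^{-1/p}(Tz)_i$ satisfies

$$\|Bz\|_{L_2(\mu)}\le\kappa\|z\|_{L_2(\pi)}.\tag{13}$$

Here is the standard argument. Some triple $(\mu,\pi,\kappa)$ satisfies (13). Put $\vartheta=p/(2-p)$. Hölder's inequality gives $\|Bz\|_{L_1(\mu)}\le\kappa^{1-\vartheta}\|z\|_\infty$. Grothendieck's theorem then gives probability vectors $\mu'>0$ and $\pi'$ with

$$\sum_i\frac{\mu_i^2(Bz)_i^2}{\mu_i'}\le9\kappa^{2-2\vartheta}\|z\|^2_{L_2(\pi')}.$$

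The left side is $\sum_i\tilde\mu_i^{1-2/p}(Tz)_i^2$, where $\tilde\mu=\mu^{1-\vartheta}\mu'^{\vartheta}$ has mass at most one. Normalizing $\tilde\mu$ gives (13) with $3\kappa^{1-\vartheta}$ in place of $\kappa$. So the infimum of admissible $\kappa$ is at most $3^{1/\vartheta}$.

Now fix (13) with $\kappa\le C_p$. Choose $z^0$ with $\|z^0\|_\infty\le1$ and $\|Bz^0\|_{L_p(\mu)}=1$, and write

$$\int\operatorname{sign}(Bz^0)\,Bz\,d\mu=\sum_j\ell_jz_j.$$

Then $\sum|\ell_j|\ge\|Bz^0\|_{L_1(\mu)}\ge1$. Put $w_j=2|\ell_j|$ if $2|\ell_j|\ge\pi_j$, and $w_j=0$ otherwise. Thus $\sum w_j\ge1$.

Given $s$, let $A_l=\{j:w_j>0,\ 2^l\le s_j<2^{l+1}\}$ and $f_l=B(\operatorname{sign}(\ell)\mathbf 1_{A_l})$ for $l\in\mathbb Z$. Then

$$\int|f_l|\,d\mu\ge\tfrac12w(A_l),\qquad\int f_l^2\,d\mu\le\kappa^2w(A_l).$$

With $f^*=\max_l2^l|f_l|$, it follows that

$$\frac14\sum_l2^{lp}w(A_l)\le\int\sum_l2^{lp}\Big(|f_l|-\frac{f_l^2}{4\kappa^2}\Big)d\mu\le\int\sum_l2^{lp}\min(\kappa^2,2^{-l}f^*)\,d\mu\le C_p\int(f^*)^pd\mu.$$

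The last step sums two geometric series and uses $0<p<1$.

For independent random signs, $(f^*)^p\le2\,\mathbb E|\sum_l\pm2^lf_l|^p$ pointwise. Each such sum equals $Bz$ for some $z$ with $|z_j|\le s_j$. Hence $\int(f^*)^pd\mu\le2n_T(s)^p$, and the lemma follows. ∎

We now prove the theorems, using two observations repeatedly. First, composing $\Phi$ with $Y\mapsto UYV^T$, where $U,V$ have orthonormal columns, lets us assume that a given $X$ is square, diagonal and nonnegative.

Second, suppose that $Y$ is a random matrix with $\mathbb EY=X$, and that $|\ell(X)|\le K\|\ell(Y)\|_{L_p}$ for every linear functional $\ell$. Summing over the coordinates of $\Phi$ gives

$$\|\Phi(X)\|_p^p\le K^p\,\mathbb E\|\Phi(Y)\|_p^p.\tag{14}$$

**Proof of Theorem 2.1.** 1) Fix $\Phi$ and $X=\operatorname{diag}(z)$ with $z\in\mathcal D$, $z\le x$. Put $y_i=0$ for $i>n$, and define

$$\beta_j=y_{2^j}-y_{2^{j+1}},\qquad y'=\sum_{j\ge0}\beta_j\mathbf 1_{\{i<2^{j+1}\}}\in\mathcal D.$$

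Then $y'\ge y$, so $z\prec_wy'$. Hence $z=Hy'$ for a doubly substochastic matrix $H$. This gives $X=\sum_j\beta_jD_j$, with diagonal matrices $0\le D_j\le I$ and $\operatorname{tr}D_j\le2^{j+1}$.

Let $r_0=1$ and $r_j=2^{j-1}$ for $j\ge1$. Take independent standard Gaussian $n\times r_j$ matrices $G_j$, and set

$$W_j=r_j^{-1}D_j^{1/2}G_jG_j^TD_j^{1/2},\qquad Y=\sum_j\beta_jW_j.$$

Then $\mathbb EY=X$, and (14) holds with $K=K_p$ by Lemma 3.3.

Put $\zeta_j=\|W_j\|_{op}^{1/2}$. The Chevet–Gordon inequality [16] gives $\mathbb E\zeta_j\le1+\sqrt{\operatorname{tr}D_j/r_j}\le3$. The Gaussian Poincaré inequality gives $\operatorname{Var}\zeta_j\le1/r_j$. Since $\sum_j1/r_j=3$, the variable $R=\max_j\zeta_j^2$ satisfies $\mathbb ER\le(3+\sqrt3)^2$.

If $2^{j-1}<i\le2^j$, then $\sum_{l<j}\beta_lW_l$ has rank less than $i$. Therefore

$$\sigma_i(Y)\le R\sum_{l\ge j}\beta_l=R\,y_{2^j}\le R\,y_i.$$

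By (14), Jensen's inequality and Lemma 3.4,

$$\|\Phi(X)\|_p\le2e^\gamma(3+\sqrt3)^2N_\Phi(y)\le80N_\Phi(y).$$

2) Fix $\Phi$ and $x\ne0$. We construct $L=\sum_kv_kS_k^p$ with nonnegative coefficients such that

$$L(x)\ge c_pN_\Phi(x)^p,\qquad L(y)\le C_pN_\Phi(y)^p\quad\text{for all }y\in\mathcal D.\tag{15}$$

The coefficient vectors of $L/c_p$, over all $\Phi\in\mathcal P$ and all $x$, then form the required set $\mathcal W$. Taking $y=e_1$ shows that it is bounded.

We begin with a discretization familiar from interpolation theory. Let $k_0=0$ and $k_1=1$. Let $k_{j+1}$ be the least $k\le n$ with $S_k(x)\ge2S_{k_j}(x)$, stopping at $k_J$ when there is none. Put $a_j=S_{k_j}(x)$. Since $S_k(x)/k$ is nonincreasing, $k_{j+1}\ge2k_j$.

Define $\tilde x\in\mathcal D$ to equal $a_j/k_j$ on $(k_{j-1},k_j]$ and zero after $k_J$. Then $S_{k_j}(\tilde x)\ge a_j/2$, so $x\prec_w4\tilde x$. By part 1, $N_\Phi(x)\le320N_\Phi(\tilde x)$.

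Take a matrix attaining $N_\Phi(\tilde x)$, and split its singular value decomposition into blocks $Y_j$ along these intervals. Let $w_j$ be the weights from Lemma 3.7 for $Tz=\Phi(\sum z_jY_j)$. Then $\sum w_j\ge N_\Phi(\tilde x)^p$.

Call $j$ *good* if $2^{-pj/2}w_j\ge2^{-pl/2}w_l$ for all $l\ge j$. For each $i$, an index $j$ maximizing $2^{-pl/2}w_l$ over $l\ge i$ is good, and $w_i\le2^{-p(j-i)/2}w_j$. Hence

$$\sum_{j\text{ good}}w_j\ge(1-2^{-p/2})\sum_jw_j.$$

Put $u_j=w_j/a_j^p$ and $L=\sum_{j\text{ good}}u_jS_{k_j}^p$. The first inequality in (15) follows.

For the second, let $y\in\mathcal D$. For good $j$, let $j^-$ be the preceding good index, or $0$ if there is none. Put $\Delta_j=S_{k_j}(y)-S_{k_{j^-}}(y)$. Obtain $\bar y$ by averaging $y$ on each interval $(k_{j^-},k_j]$ and setting it to zero after $k_J$. Then $\bar y\in\mathcal D$ and $\bar y\prec_wy$.

Let $s_j=\Delta_j/a_j$ for good $j$, and $s_j=0$ otherwise. If $j$ is good and $|z_j|\le s_j$, the singular values of $z_jY_j$ are at most $\Delta_j/k_j$. This does not exceed $\bar y_i$ on $(k_{j-1},k_j]$. Hence $n_T(s)\le N_\Phi(\bar y)\le80N_\Phi(y)$, and Lemma 3.7 gives

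$$\sum_{j\text{ good}}u_j\Delta_j^p\le C_pN_\Phi(y)^p.$$

For good $i\le j$ we have $a_j\ge2^{j-i}a_i$, and so $u_j\le2^{-p(j-i)/2}u_i$. Summing over good indices,

$$L(y)\le\sum_ju_j\sum_{i\le j}\Delta_i^p\le(1-2^{-p/2})^{-1}\sum_iu_i\Delta_i^p\le C_pN_\Phi(y)^p.$$

3) For $w\in\mathcal W$, let $\Phi_w(X)$ have coordinates $w_k^{1/p}(X_{11}+\dots+X_{kk})$. Ky Fan's inequality gives $|X_{11}+\dots+X_{kk}|\le S_k(\sigma(X))$, with equality for all $k$ at $X=\operatorname{diag}(x)$. Hence $N_{\Phi_w}(x)^p=\sum_kw_kS_k(x)^p$. ∎

**Proof of Theorem 2.2.** For lower bounds we may replace $\|\Phi(Y)\|_p$ by $\|\varphi(Y)\|_{L_p}$, where $\varphi$ is an integrable random linear functional. Indeed, take independent copies of $\varphi$ and put $\Phi_M=M^{-1/p}(\varphi_1,\dots,\varphi_M)$. By the uniform law of large numbers, almost surely $\|\Phi_M(Y)\|_p^p\to\mathbb E|\varphi(Y)|^p$ uniformly on the unit ball.

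1) Let $X$ be a nonnegative diagonal $k\times k$ matrix, and put $Y=kX^{1/2}\theta\theta^TX^{1/2}$. Then $\mathbb EY=X$, $\operatorname{rank}Y\le1$ and $\mathbb E\|Y\|_F=\|X\|_*$. Every linear functional of $Y$ is a quadratic form in $\theta$. By Lemma 3.3, (14) holds with $K=K_{p,k}$, and Jensen's inequality gives (9). Since $\|X\|_*\le\sqrt k\|X\|_F$, we obtain $\Lambda_p(k,1)\le K_{p,k}$.

Conversely, apply Lemma 3.5 with $\zeta=\sqrt k\,\theta$ and the $\tau$ that minimizes its right side. Then $\|\varphi(Y)\|_{L_p}\le1/K_{p,k}$ on unit rank-one matrices, while $\varphi(I_k)=k$ identically. So both bounds are sharp.

Using a standard Gaussian vector in place of $\sqrt k\,\theta$ in the upper bound proves (5) with $C(p)=K_p$. On the other hand, $k\theta_1^2\to g^2$ in distribution with bounded second moments. Hence $\liminf_kK_{p,k}\ge K_p$, and $K_p$ is optimal. Lemma 3.4 gives the remaining assertions.

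2) Take $Y=r^{-1}X^{1/2}GG^TX^{1/2}$, where $G$ is a standard Gaussian matrix with $r$ columns. Then $\mathbb EY=X$, $\operatorname{rank}Y\le r$, and

$$\mathbb E\|Y\|_F^2=\frac{\|X\|_*^2+(r+1)\|X\|_F^2}{r}.$$

Every linear functional of $Y$ is a linear combination of independent copies of $\chi_r^2/r$. Lemma 3.3 and (14) give (10).

The variable $1+\tau(\chi_r^2/r-1)$ is an $L_2$-limit of Gaussian quadratic forms of mean one. So Lemma 3.3 also gives $K_p(\chi^2_r)\le K_p$.

3) For the upper bound, let $X$ be $k\times k$ and put $Y=(k/r)XP$, with $P$ as in Lemma 3.6. Then $\mathbb EY=X$, $\operatorname{rank}Y\le r$ and $\mathbb E\|Y\|_F^2=(k/r)\|X\|_F^2$.

If $\ell(X)\ne0$, then $\ell(Y)=\ell(X)(1+\tau f)$ for some $\tau$ and some $f$ as in Lemma 3.6. Along any sequence with $r\to\infty$ and $k\ge2r$, these variables $f$ converge in distribution to $g$. By Lemma 3.2, (14) holds with $K=K_p(g)+o(1)$, uniformly in $k$. Thus $\Lambda_p(k,r)\le K_p(g)+o(1)$.

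For the lower bound, put $u(x)=\mathbb E|x+g|^p$. Homogeneity and the heat equation give $u''+xu'=pu$, and $u'\ge0$ on $[0,\infty)$. We need two consequences.

First, for $0\le x\le1$,

$$u''(x)=2b_p\int_0^\infty\cos(xt)\,t^{1-p}e^{-t^2/2}dt\ge u''(0)\Big(1-\frac{(2-p)x^2}2\Big)>0.$$

Since $(u/x^p)'=-u''/x^{p+1}$, a positive minimizer $\tau_*$ of $\mathbb E|1+\tau g|^p=\tau^pu(1/\tau)$ satisfies $\tau_*<1$.

Second, $v=u'-xu''$ satisfies $v(0)=0$ and $v'+xv=(2-p)xu'$. Hence $v\ge0$ on $[0,\infty)$.

Now let $E=I_k/\sqrt k$ and $b=\tau_*/\sqrt{k/r-1}\le1$. With a standard Gaussian $k\times k$ matrix $G$, define

$$\varphi(Y)=\langle E,Y\rangle+b\,\big\langle G,\ Y-\langle E,Y\rangle E\big\rangle.$$

Then $\varphi(E)=1$. Let $Y$ have unit Frobenius norm and rank at most $r$. Put $a=|\langle E,Y\rangle|\le\sqrt{r/k}$ and $s=b\sqrt{1-a^2}$, so that $\mathbb E|\varphi(Y)|^p=s^pu(a/s)$. Its derivative in $a$ is

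$$s^{p-1}\big(u'(x)-b^2xu''(x)\big)=s^{p-1}\big((1-b^2)u'(x)+b^2v(x)\big)\ge0,\qquad x=a/s.$$

The largest value of $\|\varphi(Y)\|_{L_p}$ therefore occurs at $a=\sqrt{r/k}$, where it equals $\sqrt{r/k}\,/K_p(g)$. Hence $\Lambda_p(k,r)\ge K_p(g)$. ∎

**Proof of Theorem 2.3.** 1) If $(\mathcal A+\Phi)(Z)=0$ with $Z\in\mathcal C$, Theorem 2.2 gives $\|\mathcal A(Z)\|_p\le K_p\|\Phi\|_p^{(1)}\|Z\|_*$. This proves the lower bound.

Let $Z=U\Sigma V^T$ attain $s=s(\mathcal A)$, where $\Sigma$ is $n\times n$ and $\operatorname{tr}\Sigma=1$. Put $y=\mathcal A(Z)$, and write $Y'=U^TYV$. The perturbation $\Phi(Y)=-(\operatorname{tr}Y')\,y$ satisfies $(\mathcal A+\Phi)(Z)=0$ and $\|\Phi\|_p^{(1)}=s$. This proves the upper bound.

2) Keep this notation, and put $m=\max(m_1,m_2)$. Testing (11) on a matrix with exactly $r$ equal nonzero singular values gives $s\le M^{1/p}La/\sqrt r$. The lower bound in (11) then gives $\|\Sigma\|_F\le L/\sqrt r$. Also, $\mathcal A$ is injective on an $rm$-dimensional space of matrices of rank at most $r$, so $M\ge rm$.

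Put $\omega_j=|y_j|^p/s^p$. Then $\sum\omega_j=1$, and (11) gives $\sum\omega_j^{2/p}\le L^2M^{1-2/p}$. Call $j$ *heavy* if $\omega_j>\sqrt r/M$, and *light* otherwise. The heavy indices have total weight at most $L^2r^{1/2-1/p}$. Each light index has weight at most $1/(m\sqrt r)$.

Let $\tau$ attain the minimum defining $K_p$, and let $g_j$ be independent standard Gaussian vectors in $\mathbb R^n$. Put $\varphi_j(Y)=\operatorname{tr}Y'$ for heavy $j$. For light $j$, put

$$\varphi_j(Y)=\operatorname{tr}Y'+\tau\big(g_j^TY'g_j-(g_j^T\Sigma g_j)\operatorname{tr}Y'\big).$$

Define $\Phi(Y)_j=-y_j\varphi_j(Y)$. Since $\varphi_j(Z)=1$ for every $j$, we have $(\mathcal A+\Phi)(Z)=0$. Moreover,

$$\|\Phi(Y)\|_p^p=s^p\sum_j\omega_j|\varphi_j(Y)|^p.$$

Let $Y$ have rank one and unit norm, so that $|\operatorname{tr}Y'|\le1$. We have $\mathbb E(g_j^T\Sigma g_j-1)^2=2\|\Sigma\|_F^2$. For light $j$, Lemma 3.5 and the $p$-triangle inequality therefore give

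$$\mathbb E|\varphi_j(Y)|^p\le K_p^{-p}+(2\tau^2L^2/r)^{p/2}.$$

The variables $|\varphi_j(Y)|^p$ are independent, with subexponential norms at most $C_p$. Fix a small $\eta>0$. For $r$ large in terms of $p,L,\eta$, Bernstein's inequality gives

$$\mathbb P\big(\|\Phi(Y)\|_p^p>s^p(K_p^{-p}+2\eta)\big)\le2\exp(-c_p\eta^2m\sqrt r).$$

Take $\eta$-nets of the unit spheres of $\mathbb R^{m_1}$ and $\mathbb R^{m_2}$. They give at most $(3/\eta)^{2m}$ matrices $u_0v_0^T$. For large $r$, a union bound yields one $\Phi$ with $\|\Phi(u_0v_0^T)\|_p^p\le s^p(K_p^{-p}+2\eta)$ for all of them. The identity

$$uv^T=u_0v_0^T+(u-u_0)v^T+u_0(v-v_0)^T$$

then gives

$$(1-2\eta^p)\big(\|\Phi\|_p^{(1)}\big)^p\le s^p(K_p^{-p}+2\eta).$$

Choosing $\eta$ small in terms of $p$ and $\varepsilon$ finishes the proof. ∎

## 4. Conclusion

For real matrices and $0<p<1$, the worst-case multiplicative noise in $l_p$ is described by Ky Fan norms, up to a factor depending only on $p$. Restricted perturbation norms grow at most like $\sqrt{k/r}$, with an absolute constant. The best constant is $K_{p,k}$ for $r=1$, and it tends to $K_p(g)$ when $r\to\infty$ with $k\ge2r$. Under condition (11) and at large rank, $K_p$ is also the asymptotically exact correction to the usual formula for the distance to failure of the null space property.

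We have not determined $\Lambda_p(k,r)$ for fixed $r\ge2$. For $k\ge2r$, Theorem 2.2 places it between $K_p(g)$ and $K_p(\chi_r^2)\sqrt{1+(r+1)/k}$. The best dependence on $p$ in (8), and the sharp constants for complex matrices, are also left open.
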